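\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\mbA{\mathbf{A}}
\def\mbF{\mathbf{F}}
\def\mbH{\mathbf{H}}
\def\mbM{\mathbf{M}}
\def\mbU{\mathbf{U}}
\def\mbV{\mathbf{V}}
\def\mbX{\mathbf{X}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\hth{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Uniform Reconstruction in Dithered One-Bit Low-Rank Matrix Sensing: A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yeganegi, Eamaz, and Soltanalian showed that, with high probability, $C\delta^{-4}(n_1+n_2)r$ dithered one-bit Gaussian samples determine every $n_1\times n_2$ matrix of rank at most $r$ in the unit Frobenius ball to within $\delta/4$. We give a short, self-contained proof. It estimates one integral over the matrix factors, using only Fubini's theorem and the inequalities of Markov and Jensen. No net is built and no supremum of a random process is bounded. The same computation replaces $\delta^{-4}$ by $\delta^{-1}\log(C/\delta)$.
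\end{abstract}

\section{Introduction}
\label{sec:intro}
In \emph{one-bit low-rank matrix sensing}, each linear measurement of an unknown matrix is compared with a threshold, and only the outcome of the comparison is stored. Zero thresholds erase the scale of the matrix, while random thresholds, or \emph{dithers}, preserve it. The first question about such a scheme is how many comparisons force all low-rank matrices with the same bits to be close together. The main theorem of Yeganegi, Eamaz, and Soltanalian \cite[Proposition~1]{yeganegi} answers it for Gaussian sensing matrices and Gaussian dithers: $C\delta^{-4}(n_1+n_2)r$ comparisons give accuracy $\delta/4$, uniformly over the matrices of rank at most $r$ in the unit Frobenius ball.

The proof in \cite{yeganegi} is a reduction. As in \cite{knudson,foucartlynch}, the dither is absorbed into a larger sensing matrix and the signals are lifted to a sphere. The tessellation theorem of Plan and Vershynin \cite[Theorem~3.1]{plan} is applied there, and \cite[Lemma~7]{foucartlynch} carries the distance bound back. The tessellation theorem follows by a curvature argument from a uniform $\ell_1$ embedding \cite[Lemma~2.1]{plan}. That embedding rests on symmetrization, the contraction principle, and Gaussian concentration. To apply it here, one also needs the Gaussian width of the low-rank matrices, and hence a bound on the spectral norm of a Gaussian matrix.

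A second line of work uses nets. The elementary argument of \cite{jacques}, written out for matrices in \cite{foucartjacques}, needs a mesh that shrinks with the dimension. It therefore loses a logarithm of the dimension and does not give the theorem. Oymak and Recht \cite{oymak} avoid this loss in the ditherless model, and Dirksen and Mendelson \cite{dirksen} avoid it for uniform dithers. Both combine covering numbers, a tail bound for each pair of net points, and a separate uniform bound on the oscillation of the measurements near the net. For low-rank matrices their results already give the dependence $\delta^{-1}\log(1/\delta)$, so we claim no novelty for that rate. A third line uses Vapnik--Chervonenkis theory, as in \cite{bilyk} for sparse vectors. For low-rank matrices it also calls for a count of polynomial sign patterns, such as Warren's \cite{warren}.

In this paper, we prove the theorem from two elementary facts about a \emph{single} measurement. Let $N$ count the measurements that separate a given pair of matrices robustly, and integrate $2^{-N}$ over all distant pairs. The integral has an exponentially small mean. However, one distant pair with identical bits makes it large, because random perturbations of that pair have small $N$ on average. Markov's inequality finishes the proof. The lifting, the uniform embedding, the net, and the oscillation bound all disappear, and no result on random matrices is needed.

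Several of the ingredients are borrowed. Replacing a union bound by an average over perturbations is the PAC-Bayesian method, used for margin bounds in \cite{langford,mcallester} and for random quadratic forms in \cite{oliveira}. It was applied to the factors of a low-rank matrix in \cite{mai}. Separation with a margin appears in \cite{plan,dirksen}, and identity \eqref{eq:identity} below is the one used to self-correct matrix products in \cite{blum}. Our contribution is to apply the averaging method to tessellations, together with Lemma~\ref{lem:perturb}, which controls the perturbation at no cost in the dimension.

Section~\ref{sec2} sets up the model and defines robust separation. Section~\ref{sec3} contains the proof, and also explains why we do not reprove the algorithmic claim \cite[Lemma~1]{yeganegi}: it is false as stated. Section~\ref{sec4} is a brief summary.

\underline{\emph{Notation:}}
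Matrices are written in bold. We put $\ip{\mbA}{\mbX}=\operatorname{Tr}(\mbA^{\top}\mbX)$ and $[n]=\{1,\dots,n\}$. The Frobenius and spectral norms are $\fro{\cdot}$ and $\|\cdot\|_2$. Lebesgue measure is $\vol$, the indicator of a condition is $\one[\cdot]$, and logarithms are natural. The letter $g$ denotes a standard normal variable and $\varphi$ its density. A \emph{Gaussian measurement} is a pair $(\mbA,\tau)\in\mathbb{R}^{n_1\times n_2}\times\mathbb{R}$ whose entries are independent and standard normal. For such a pair and a fixed $\mbX$, the variable $\ip{\mbA}{\mbX}$ is distributed as $\fro{\mbX}\,g$.

\section{Problem Formulation}
\label{sec2}
Section~\ref{sec2_1} describes the signals and their factorization. Section~\ref{sec2_2} defines the measurements that the proof counts.

\subsection{One-Bit Sensing of Factored Matrices}
\label{sec2_1}
Let $(\mbA_j,\tau_j)$, $j\in[n]$, be independent Gaussian measurements, and let
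\begin{equation}
\mathcal{K}=\left\{\mbX\in\mathbb{R}^{n_1\times n_2}\mid \operatorname{rank}(\mbX)\leq r,\ \fro{\mbX}\leq 1\right\}.
\end{equation}
Two matrices $\mbX$ and $\mbX'$ are \emph{consistent} if
\begin{equation}
\sgn\left(\ip{\mbA_j}{\mbX}-\tau_j\right)=\sgn\left(\ip{\mbA_j}{\mbX'}-\tau_j\right),\quad j\in[n].
\end{equation}
Put $d=(n_1+n_2)r$. We identify $\mathbb{R}^d$ with the space of pairs $\theta=(\mbU,\mbV)\in\mathbb{R}^{n_1\times r}\times\mathbb{R}^{n_2\times r}$, and define
\begin{equation}
\mbX_{\theta}=\mbU\mbV^{\top},\qquad \Theta=\left\{(\mbU,\mbV)\mid \|\mbU\|_2\leq 1,\ \fro{\mbV}\leq 1\right\}.
\end{equation}
The set $\Theta$ is the unit ball of a norm on $\mathbb{R}^d$. By the singular value decomposition, every matrix in $\mathcal{K}$ equals $\mbX_\theta$ for some $\theta\in\Theta$. Products will always be estimated by $\fro{\mbU\mbV^{\top}}\leq\|\mbU\|_2\fro{\mbV}$.

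\subsection{Robust Separation}
\label{sec2_2}
Let $\xi=(\mbF,\mbH)$ be uniformly distributed on $\Theta$. Since $\Theta$ is a product set, $\mbF$ and $\mbH$ are independent. The \emph{sensitivity} of a matrix $\mbA$ at $\theta=(\mbU,\mbV)$ measures how $\ip{\mbA}{\mbX_\theta}$ responds to a random change of the factors:
\begin{equation}
\label{eq:sens}
s(\mbA,\theta)=\E_{\xi}|\ip{\mbA}{\mbF\mbV^{\top}}|+\E_{\xi}|\ip{\mbA}{\mbU\mbH^{\top}}|+\E_{\xi}|\ip{\mbA}{\mbF\mbH^{\top}}|.
\end{equation}
Fix a margin $\eta\in(0,1/2]$. We say that $(\mbA,\tau)$ \emph{cuts} the ordered pair $(\theta,\theta')$ if
\begin{equation}
\label{eq:cut}
\ip{\mbA}{\mbX_\theta}+\eta\leq\tau\leq\ip{\mbA}{\mbX_{\theta'}}-\eta
\qquad\text{and}\qquad
s(\mbA,\theta)+s(\mbA,\theta')\leq 200.
\end{equation}
The set of \emph{distant pairs} is
\begin{equation}
\mathcal{D}=\left\{(\theta,\theta')\in 2\Theta\times2\Theta\mid \fro{\mbX_\theta-\mbX_{\theta'}}\geq 3\eta\right\}.
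\end{equation}

\section{Theoretical Guarantees}
\label{sec3}
Section~\ref{sec3_1} proves the two facts about a single measurement, and Section~\ref{sec3_2} deduces the theorem. Section~\ref{sec3_3} concerns the algorithm of \cite{yeganegi} and is not part of the proof.

\subsection{Estimates for a Single Measurement}
\label{sec3_1}
In the first lemma, the pair is fixed and the measurement is random.
\begin{lemma}
\label{lem:cut}
A Gaussian measurement cuts any given $(\theta,\theta')\in\mathcal{D}$ with probability at least $c_0\eta$, where $c_0=\varphi(9)/20$.
\end{lemma}
\begin{IEEEproof}
Consider the following three conditions on $\mbA$:
\begin{equation}
\ip{\mbA}{\mbX_{\theta'}-\mbX_\theta}\geq3\eta,\qquad |\ip{\mbA}{\mbX_\theta}|\leq 8,\qquad s(\mbA,\theta)+s(\mbA,\theta')\leq200.
\end{equation}
The first holds with probability at least $\Pr\{g\geq1\}>0.15$. Since $\fro{\mbX_\theta}\leq4$, the second fails with probability at most $\Pr\{|g|>2\}<0.05$. On $2\Theta$, the three products in \eqref{eq:sens} have Frobenius norms at most $2$, $2$, and $1$, so each sensitivity has mean at most $5$. By Markov's inequality, the third condition fails with probability at most $0.05$. Hence all three hold with probability at least $0.05$.

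Given such an $\mbA$, the pair is cut whenever $\tau\in\ip{\mbA}{\mbX_\theta}+[\eta,2\eta]$. This interval has length $\eta$ and lies in $[-9,9]$, so it contains $\tau$ with probability at least $\eta\varphi(9)$.
\end{IEEEproof}

In the second lemma, the measurement is fixed and the factors are random.
\begin{lemma}
\label{lem:perturb}
Fix any $\mbA\in\mathbb{R}^{n_1\times n_2}$, $\theta\in\mathbb{R}^d$, $\rho\in(0,1]$, and $L>0$. Then $\hth=\theta+\rho\xi$ satisfies
\begin{equation}
\label{eq:perturb}
\E_\xi\left\{|\ip{\mbA}{\mbX_{\hth}-\mbX_\theta}|\;\one[s(\mbA,\hth)\leq L]\right\}\leq3\rho L.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\hth=(\widehat{\mbU},\widehat{\mbV})$. Expanding $\mbX_\theta=(\widehat{\mbU}-\rho\mbF)(\widehat{\mbV}-\rho\mbH)^{\top}$ gives
\begin{equation}
\label{eq:identity}
\mbX_{\hth}-\mbX_\theta=\rho\,\mbF\widehat{\mbV}^{\top}+\rho\,\widehat{\mbU}\mbH^{\top}-\rho^2\,\mbF\mbH^{\top}.
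\end{equation}
Denote the three terms of \eqref{eq:sens} by $s_1(\mbV)$, $s_2(\mbU)$, and $s_3$. If $s(\mbA,\hth)\leq L$, then each of $s_1(\widehat{\mbV})$, $s_2(\widehat{\mbU})$, and $s_3$ is at most $L$. Since $\mbF$ is independent of $\widehat{\mbV}=\mbV+\rho\mbH$, integrating over $\mbF$ first gives
\begin{equation}
\E_\xi\left\{|\ip{\mbA}{\mbF\widehat{\mbV}^{\top}}|\;\one[s_1(\widehat{\mbV})\leq L]\right\}=\E_\xi\left\{s_1(\widehat{\mbV})\;\one[s_1(\widehat{\mbV})\leq L]\right\}\leq L.
\end{equation}
Thus the first term of \eqref{eq:identity} contributes at most $\rho L$ to \eqref{eq:perturb}. So does the second, because $\mbH$ is independent of $\widehat{\mbU}=\mbU+\rho\mbF$. The third contributes at most $\rho^2s_3\one[s_3\leq L]\leq\rho L$.
\end{IEEEproof}

\subsection{Uniform Reconstruction by Averaging}
\label{sec3_2}
The last assertion of the following proposition is \cite[Proposition~1]{yeganegi}.
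\begin{proposition}[\textit{Cells of the Dithered Tessellation of $\mathcal{K}$}]
\label{prop:main}
There are absolute constants $C_1,c_1,C,c>0$ with the following property. For $\delta>0$, let $\mathcal{E}_\delta$ be the event that some consistent $\mbX,\mbX'\in\mathcal{K}$ satisfy $\fro{\mbX-\mbX'}>\delta/4$. If $\delta<8$, then
\begin{equation}
\label{eq:main}
\Pr\{\mathcal{E}_\delta\}\leq\left(C_1/\delta\right)^{4d}e^{-c_1\delta n}.
\end{equation}
For every $\delta>0$, if $n\geq C\delta^{-4}(n_1+n_2)r$, then with probability at least $1-2e^{-c\delta^4n}$ all consistent $\mbX,\mbX'\in\mathcal{K}$ satisfy $\fro{\mbX-\mbX'}\leq\delta/4$.
\end{proposition}
\begin{IEEEproof}
The event $\mathcal{E}_\delta$ is empty for $\delta\geq8$, so assume $\delta<8$. Set
\begin{equation}
\eta=\delta/16,\qquad p=c_0\eta,\qquad \rho=p\eta/2400.
\end{equation}
Let $N(\theta,\theta')$ be the number of $j\in[n]$ for which $(\mbA_j,\tau_j)$ cuts $(\theta,\theta')$, and define
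\begin{equation}
Z=\frac{1}{\vol(\Theta)^2}\int_{\mathcal{D}}2^{-N(\theta,\theta')}\,\mathrm{d}\theta\,\mathrm{d}\theta'.
\end{equation}

\emph{The mean of $Z$ is small.} By Lemma~\ref{lem:cut} and independence, $\E\{2^{-N}\}\leq(1-p/2)^n$ at each point of $\mathcal{D}$. Since $\mathcal{D}\subset2\Theta\times2\Theta$, Fubini's theorem gives
\begin{equation}
\label{eq:upper}
\E\{Z\}\leq2^{2d}e^{-pn/2}.
\end{equation}

\emph{On $\mathcal{E}_\delta$, the value of $Z$ is large.} Fix measurements for which $\mathcal{E}_\delta$ occurs. Choose $\theta,\theta'\in\Theta$ such that $\mbX_\theta$ and $\mbX_{\theta'}$ are consistent and more than $4\eta$ apart. Draw $(\hth,\hth')$ uniformly from
\begin{equation}
\mathcal{Q}=(\theta+\rho\Theta)\times(\theta'+\rho\Theta).
\end{equation}
Each of the two matrices moves by at most $2\rho+\rho^2\leq\eta/2$ in Frobenius norm, so $\mathcal{Q}\subset\mathcal{D}$.

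If $(\mbA_j,\tau_j)$ cuts $(\hth,\hth')$, then $s(\mbA_j,\hth)$ and $s(\mbA_j,\hth')$ are both at most $200$, and
\begin{equation}
|\ip{\mbA_j}{\mbX_{\hth}-\mbX_\theta}|\geq\eta\qquad\text{or}\qquad|\ip{\mbA_j}{\mbX_{\hth'}-\mbX_{\theta'}}|\geq\eta.
\end{equation}
Indeed, otherwise \eqref{eq:cut} would give $\ip{\mbA_j}{\mbX_\theta}<\tau_j<\ip{\mbA_j}{\mbX_{\theta'}}$, contrary to consistency. By Lemma~\ref{lem:perturb} with $L=200$ and Markov's inequality, each measurement therefore cuts $(\hth,\hth')$ with probability at most $2\cdot600\rho/\eta=p/2$. So the average of $N$ over $\mathcal{Q}$ is at most $pn/2$. By Jensen's inequality, the average of $2^{-N}$ over $\mathcal{Q}$ is at least $2^{-pn/2}$. As $\vol(\mathcal{Q})=\rho^{2d}\vol(\Theta)^2$, we obtain
\begin{equation}
\label{eq:lower}
Z\geq\rho^{2d}\,2^{-pn/2}\quad\text{on }\mathcal{E}_\delta.
\end{equation}

\emph{Conclusion.} By \eqref{eq:upper}, \eqref{eq:lower}, and Markov's inequality,
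\begin{equation}
\Pr\{\mathcal{E}_\delta\}\leq(2/\rho)^{2d}(2/e)^{pn/2}\leq(2/\rho)^{2d}e^{-pn/7}.
\end{equation}
This is \eqref{eq:main}, with $C_1=16\sqrt{4800/c_0}$ and $c_1=c_0/112$. In particular,
\begin{equation}
\label{eq:rate}
n\geq\frac{8d}{c_1\delta}\log\frac{C_1}{\delta}\quad\Longrightarrow\quad\Pr\{\mathcal{E}_\delta\}\leq e^{-c_1\delta n/2}.
\end{equation}
For $\delta<8$ we have $\delta^{-1}\log(C_1/\delta)\leq C_1\delta^{-2}\leq64C_1\delta^{-4}$ and $\delta\geq\delta^4/512$. The last assertion follows with $C=512C_1/c_1$ and $c=c_1/1024$.
\end{IEEEproof}

Note that the pair $(\theta,\theta')$ in the second step depends on the measurements. This is harmless, since Lemma~\ref{lem:perturb} holds for every $\mbA$ and every $\theta$, and it is the reason that uniformity over $\mathcal{K}$ needs no further argument. The dimensions enter only through the volume ratio $(2/\rho)^{2d}$. We have not tried to optimize the constants.

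\subsection{On the Convergence Claim for SVP-RKA}
\label{sec3_3}
The paper \cite{yeganegi} also proposes a randomized Kaczmarz algorithm with singular value projection, called SVP-RKA. Each step selects an index $j$ with probability proportional to $\fro{\mbA_j}^2$, corrects the iterate if it violates the $j$-th one-bit inequality, and truncates to rank $r$. Let $\mbM$ be the matrix with rows $\operatorname{vec}(\mbA_j)^{\top}$, and let $\kappa=\fro{\mbM}\|\mbM^{\dagger}\|_2$. For a radius $\varepsilon>0$ and large $n$, \cite[Lemma~1]{yeganegi} asserts that, with probability exceeding $1-2e^{-c\varepsilon^4n}$, the iterates satisfy
\begin{equation}
\label{eq:claim}
\E\left\{\fro{\mbX_i-\mbX}\right\}\leq\left(1-\kappa^{-2}\right)^{i/2}\fro{\mbX_0-\widehat{\mbX}}+\varepsilon.
\end{equation}
Here the expectation is over the selected indices, and $\widehat{\mbX}$ is a feasible low-rank matrix within $\varepsilon$ of the signal $\mbX$.

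This bound fails at $i=1$, for matrices of every size. Take $\mbX_0=\mathbf{0}$ and $\mbX\in\mathcal{K}$ with $\fro{\mbX}=t>0$, and let $n\to\infty$. By the law of large numbers, $\mbM^{\top}\mbM/n$ tends almost surely to the identity, so $\kappa^2\to n_1n_2$. By the same law, the probability of selecting an inequality violated by $\mbX_0$ tends almost surely to
\begin{equation}
q(t)=\frac{1}{n_1n_2}\,\E\left\{\fro{\mbA}^2\;\one[\tau\text{ lies between }0\text{ and }\ip{\mbA}{\mbX}]\right\}.
\end{equation}
Any other selection leaves $\mbX_1=\mathbf{0}$. In the limit, \eqref{eq:claim} would therefore require
\begin{equation}
t\,(1-q(t))\leq\left(1-\frac{1}{n_1n_2}\right)^{1/2}(t+\varepsilon)+\varepsilon.
\end{equation}
By dominated convergence, $q(t)\to0$ as $t\to0$. The requirement is thus violated when $t$ is small and $\varepsilon$ is small compared with $t$, and then \eqref{eq:claim} fails with probability tending to one. The reconstruction theorem is unaffected.

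\section{Summary}
\label{sec4}
We proved the uniform reconstruction theorem of \cite{yeganegi} by comparing the mean of one integral with the value it must reach when reconstruction fails. The argument uses two elementary estimates for a single measurement and no outside result beyond Fubini's theorem and the inequalities of Markov and Jensen. It also yields \eqref{eq:rate}, which improves the dependence on $\delta$ in both the sample size and the failure probability of the original statement.

\end{document}
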